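\documentclass[a4paper,onecolumn,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\proj}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Pasym}{\mathrm{P}_{\mathrm{asym}}}
\newcommand{\Psym}{\mathrm{P}_{\mathrm{sym}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}

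\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title[When is a quantum optimal transport cost monotone?]{On the dimensions in which a quantum optimal transport cost is monotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the quantum $2$-Wasserstein semi-distance of Chakrabarti et al.\ is monotone under all quantum channels from dimension $d$ to dimension $d'$ if and only if $\min(d,d')\leq 3$. This proves a conjecture of Bistro\'n et al.\ for qutrit channels and disproves it for ququart channels. We also show that the semi-distance equals its stabilized version on qutrits, which answers a question of M\"uller-Hermes.
\end{abstract}

\maketitle

\section{Introduction}

Let $\M_d$ denote the complex $d\times d$ matrices and $\D(\C^d)\subset\M_d$ the quantum states. On $\C^d\otimes\C^d$ we write $\F$ for the unitary that exchanges the two tensor factors, and
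\[
\Psym(d)=\frac12(\one+\F),\qquad \Pasym(d)=\frac12(\one-\F)
\]
for the projections onto its two eigenspaces. Using the second projection as a cost operator leads to the following quantity (see \cite{CHL,ZYYY,FECZ,CEFZ}):

\begin{defn}
The \emph{quantum optimal transport cost} of $\rho,\sigma\in\D(\C^d)$ is
\[
T(\rho,\sigma)=\min_{\tau}\Tr[\tau\,\Pasym(d)],
\]
where $\tau\in\D(\C^d\otimes\C^d)$ runs through the states with first marginal $\rho$ and second marginal $\sigma$. Its square root $W=\sqrt{T}$ is the \emph{quantum Wasserstein semi-distance} of order $2$. We call $T$ \emph{monotone in dimensions $(d,d')$} if
\[
T(\phi(\rho),\phi(\sigma))\leq T(\rho,\sigma)
\]
for all $\rho,\sigma\in\D(\C^d)$ and all quantum channels $\phi:\M_d\to\M_{d'}$.
\end{defn}

Bistro\'n, Eckstein and \.Zyczkowski \cite{BEZ} proved monotonicity in dimensions $(2,2)$ and under mixed unitary channels. They reported numerical evidence for it in dimensions $(3,3)$ and $(4,4)$, and it was conjectured in \cite{BEZ,FECZ} to hold in all dimensions. M\"uller-Hermes \cite[Theorem 3.2]{MH} refuted the general conjecture by finding, for each $d\geq4$, states $\rho,\sigma\in\D(\C^d)$ with
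\begin{equation}\label{equ:MH}
T(\rho,\sigma)>T\Big(\rho\otimes\frac{\one_2}{2},\sigma\otimes\frac{\one_2}{2}\Big).
\end{equation}
So monotonicity fails in dimensions $(8,4)$. His proof rests on a numerically found pair of $4\times4$ matrices, and he left open whether such a pair exists for $d=3$. He also introduced the stabilized cost
\[
T_s(\rho,\sigma)=\inf_\gamma T(\rho\otimes\gamma,\sigma\otimes\gamma)\leq T(\rho,\sigma),
\]
where $\gamma$ runs through the states of all finite dimensions. He showed that $T_s(\rho,\sigma)$ equals the right-hand side of \eqref{equ:MH}, and that $T_s$ is monotone under all quantum channels \cite[Theorems 4.2 and 4.6]{MH}. More recently, Miller \cite{Mil} disproved the triangle inequality for $W$ using commuting qutrit states. Gao, Ji and Yu \cite{GJY} transferred this to $\sqrt{T_s}$ by proving that $T=T_s$ on commuting pairs.

Here we decide monotonicity for every pair of dimensions. Our main result, Theorem \ref{thm:main}, states that
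\[
T\text{ is monotone in dimensions }(d,d')\quad\Longleftrightarrow\quad\min(d,d')\leq3,
\]
and that $T=T_s$ on all pairs of states on $\C^d$ if and only if $d\leq 3$. To our knowledge, the only nontrivial cases of the first statement known before were $(2,2)$ and the pairs with $d\geq8$ and $d'\geq4$. We proceed in the following order:
\begin{itemize}
\item In Section \ref{sec:dual} we collect the facts we need about the dual problem.
\item In Section \ref{sec:out} we prove that $T=T_s$ on qutrits. This gives monotonicity for qutrit outputs and arbitrary inputs.
\item In Section \ref{sec:in} we prove monotonicity for qutrit inputs and arbitrary outputs. This is the longest part of the proof.
\item In Section \ref{sec:four} we construct a counterexample in dimensions $(4,4)$ that can be checked by hand, and we deduce the main result.
\end{itemize}

\section{Properties of the dual problem}\label{sec:dual}

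We identify a vector $\ket\psi=\sum_{ij}X_{ij}\ket{ij}\in\C^d\otimes\C^d$ with its coefficient matrix $X\in\M_d$. Then $(K\otimes K')\ket\psi$ corresponds to $KXK'^T$, the vector $\F\ket\psi$ corresponds to $X^T$, and the Schmidt rank of $\ket\psi$ is the rank of $X$. We abbreviate $\ket u\otimes\ket v$ by $\ket{uv}$. Vectors need not be normalized.

\subsection{Admissible pairs}

For Hermitian $A,B\in\M_d$ we set
\[
L(A,B)=A\otimes\one_d+\one_d\otimes B-\F.
\]
We call $(A,B)$ \emph{admissible} if $L(A,B)\geq0$, and we denote the set of admissible pairs by $\cK_d$. By strong duality \cite{CHL,CEFZ}, the cost $T(\rho,\sigma)$ is the supremum of $\Tr[E\rho]+\Tr[F\sigma]$ over Hermitian $E,F$ with $E\otimes\one_d+\one_d\otimes F\leq\Pasym(d)$. After substituting $A=\frac12\one_d-2E$ and $B=\frac12\one_d-2F$ this reads
\begin{equation}\label{equ:dual}
1-2T(\rho,\sigma)=\max_\tau\Tr[\tau\F]=\inf_{(A,B)\in\cK_d}\big(\Tr[A\rho]+\Tr[B\sigma]\big).
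\end{equation}
Consequently, a channel $\phi:\M_d\to\M_{d'}$ does not increase $T$ if
\begin{equation}\label{equ:crit}
(\phi^*(A),\phi^*(B))\in\cK_d\quad\text{for all }(A,B)\in\cK_{d'},
\end{equation}
as noted in \cite[Proposition 4.3]{BEZ}. Testing an admissible pair on product vectors gives
\begin{equation}\label{equ:prod}
\bra uA\ket u+\bra vB\ket v\geq|\braket uv|^2
\end{equation}
for all unit vectors $\ket u,\ket v$. In particular $A+B\geq\one_d$.

\subsection{Changing the dimensions}

As in \cite{MH}, admissible pairs can be enlarged. If $(A,B)\in\cK_d$ and $\kappa=1+\|A\|+\|B\|$, then
\begin{equation}\label{equ:pad}
(A\oplus\kappa\one_k,\,B\oplus\kappa\one_k)\in\cK_{d+k}.
\end{equation}
Indeed, the operator $L$ of the enlarged pair leaves $\C^d\otimes\C^d$ invariant, and on the orthogonal complement it is at least $\one-\F\geq 0$.

\begin{lem}\label{lem:dim}
We have $T(\rho\oplus0,\sigma\oplus0)=T(\rho,\sigma)$, and the same holds for $T_s$. If $T$ is monotone in dimensions $(d,d')$, then it is monotone in dimensions $(k,k')$ for all $k\leq d$ and $k'\leq d'$.
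\end{lem}

\begin{proof}
The first claim holds because a bipartite state is supported on the tensor product of the supports of its marginals. For the second claim, choose a channel $\pi:\M_d\to\M_k$ with $\pi(\rho\oplus0)=\rho$ for all $\rho\in\M_k$. Given a channel $\phi:\M_k\to\M_{k'}$, apply the assumption to the channel $\phi(\pi(\cdot))\oplus0$ and the states $\rho\oplus0$ and $\sigma\oplus0$.
\end{proof}

\section{The transport cost is monotone for qutrit outputs}\label{sec:out}

We first compute a determinant. The equality of imaginary parts used in the proof is familiar from the Jarlskog invariant \cite{Jar}.

\begin{lem}\label{lem:det}
Let $U\in\M_3$ be unitary with $\det U=1$. Define the Hermitian matrix $G\in\M_3$ by $G_{ij}=U_{ij}\overline{U_{ji}}$ and set $g_i=|U_{ii}|^2$. Then
\[
\det G=2\sum_{i<j}g_ig_j-\sum_ig_i^2-2\re(U_{11}U_{22}U_{33}).
\]
\end{lem}

\begin{proof}
Let $s_1=\sum_ig_i$ and $s_2=\sum_{i<j}g_ig_j$. With $\{i,j,k\}=\{1,2,3\}$ we write
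\[
p=U_{11}U_{22}U_{33},\quad t_i=U_{ii}U_{jk}U_{kj},\quad c=U_{12}U_{23}U_{31},\quad c'=U_{21}U_{32}U_{13}.
\]
Expanding the determinant gives
\begin{equation}\label{equ:detG}
\det G=|p|^2-\sum_i|t_i|^2+2\re(c\overline{c'}).
\end{equation}
Each entry of $U$ is the complex conjugate of its cofactor. In particular,
\begin{equation}\label{equ:cof}
\overline{U_{ii}}=U_{jj}U_{kk}-U_{jk}U_{kj}.
\end{equation}
Multiplying entries by their cofactors we find $g_i=p-t_i$, $|U_{12}|^2=c-t_3$ and $|U_{21}|^2=c'-t_3$. Hence $\im c=\im c'=\im p$ and
\[
\sum_i|t_i|^2=3|p|^2-2s_1\re p+\sum_ig_i^2 .
\]
By \eqref{equ:cof} we also have $cc'=\prod_i(U_{jj}U_{kk}-\overline{U_{ii}})=p^2-s_1p+s_2-\overline p$, and so
\[
\re(c\overline{c'})=\re(cc')+2(\im p)^2=|p|^2+s_2-(1+s_1)\re p .
\]
Inserting the last two displays into \eqref{equ:detG} proves the claim.
\end{proof}

The proof of \eqref{equ:MH} in \cite{MH} uses Hermitian $E,F\in\M_d$ for which $E\otimes\one_d+\one_d\otimes F$ is bounded above by $\Pasym(d)$ but not by $\Psym(d)$. The next lemma says that there are no such matrices for $d=3$.

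\begin{lem}\label{lem:sign}
Every $(A,B)\in\cK_3$ satisfies $A\otimes\one_3+\one_3\otimes B+\F\geq0$.
\end{lem}

\begin{proof}
By the Schmidt decomposition, every vector in $\C^3\otimes\C^3$ lies in the span of $\ket{a_1b_1},\ket{a_2b_2},\ket{a_3b_3}$ for some orthonormal bases $(\ket{a_i})$ and $(\ket{b_i})$. We choose the phases so that the unitary matrix with entries $U_{ij}=\braket{a_i}{b_j}$ has determinant $1$. The compression of $\F$ to this span is the matrix $G$ from Lemma \ref{lem:det}. The compression of $A\otimes\one_3+\one_3\otimes B$ is the diagonal matrix $\Lambda$ with entries
\[
\lambda_i=\bra{a_i}A\ket{a_i}+\bra{b_i}B\ket{b_i},
\]
and we may assume $\lambda_1\geq\lambda_2\geq\lambda_3$. We know that $\Lambda-G\geq0$ and have to show that $\Lambda+G\geq0$. Since $\lambda_i\geq g_i\geq0$, the principal minors of order one and two of $\Lambda+G$ are at least those of $\Lambda-G$. It therefore suffices to show that
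\[
\Gamma=\frac12\big(\det(\Lambda+G)-\det(\Lambda-G)\big)=\sum_ig_i\lambda_j\lambda_k+\det G
\]
is nonnegative, where again $\{i,j,k\}=\{1,2,3\}$.

We need two estimates. First, the Cauchy--Schwarz inequality, the positivity of $\Lambda-G$ and \eqref{equ:cof} give
\begin{equation}\label{equ:est1}
\sqrt{\lambda_j\lambda_k}\geq\sqrt{(\lambda_j-g_j)(\lambda_k-g_k)}+\sqrt{g_jg_k}\geq|U_{jk}U_{kj}|+|U_{jj}U_{kk}|\geq\sqrt{g_i}.
\end{equation}
Second, let $\ket w$ be a unit vector orthogonal to $\ket{a_1}$ and $\ket{b_1}$. Complete it to orthonormal bases $\ket w,\ket u$ of $\spn\{\ket{a_2},\ket{a_3}\}$ and $\ket w,\ket v$ of $\spn\{\ket{b_2},\ket{b_3}\}$. By \eqref{equ:prod},
\[
\lambda_2+\lambda_3=\bra w(A+B)\ket w+\bra uA\ket u+\bra vB\ket v\geq1,
\]
so $\lambda_2\geq\frac12$. Moreover $\lambda_1+\lambda_2+\lambda_3=\Tr[A+B]\geq3$, and we obtain
\begin{equation}\label{equ:est2}
\lambda_1\lambda_2\geq\lambda_2\max(\lambda_2,\,3-2\lambda_2)\geq1 .
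\end{equation}
Using Lemma \ref{lem:det}, then \eqref{equ:est1} and \eqref{equ:est2}, and finally the inequality of arithmetic and geometric means, we find
\begin{align*}
\Gamma&\geq\sum_ig_i(\lambda_j\lambda_k-g_i)+2\sum_{i<j}g_ig_j-2\sqrt{g_1g_2g_3}\\
&\geq\big(g_3(1-g_3)+2g_1g_2\big)+2g_3(g_1+g_2)-2\sqrt{g_1g_2g_3}\\
&\geq2\sqrt{g_1g_2g_3}\,\Big(\sqrt{2(1-g_3)}+2\sqrt{g_3}-1\Big)\geq0 .\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm:out}
We have $T(\rho,\sigma)=T_s(\rho,\sigma)$ for all $\rho,\sigma\in\D(\C^3)$. Moreover, $T$ is monotone in dimensions $(d,3)$ for every $d$.
\end{thm}

\begin{proof}
Let $(A,B)\in\cK_3$. Following \cite[Lemma 3.1]{MH}, we reorder the tensor factors and write $L(A\otimes\one_n,B\otimes\one_n)$ as
\[
(A\otimes\one_3+\one_3\otimes B-\F)\otimes\Psym(n)+(A\otimes\one_3+\one_3\otimes B+\F)\otimes\Pasym(n).
\]
This operator is positive by Lemma \ref{lem:sign}. Now \eqref{equ:dual} gives $T(\rho\otimes\gamma,\sigma\otimes\gamma)\geq T(\rho,\sigma)$ for every $\gamma\in\D(\C^n)$, which proves the first claim. For a channel $\phi:\M_d\to\M_3$ and $\rho,\sigma\in\D(\C^d)$, the monotonicity of $T_s$ then yields
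\[
T(\phi(\rho),\phi(\sigma))=T_s(\phi(\rho),\phi(\sigma))\leq T_s(\rho,\sigma)\leq T(\rho,\sigma).\qedhere
\]
\end{proof}

\section{The transport cost is monotone for qutrit inputs}\label{sec:in}

When the output is large, $T$ and $T_s$ differ on it, and we need another argument. We will verify \eqref{equ:crit} with the help of the homogeneous expression
\[
L(A,B;P)=A\otimes P+P\otimes B-(P\otimes P)\F .
\]
For every rectangular matrix $V$ of matching size it satisfies
\begin{equation}\label{equ:cong}
L(V^\dagger AV,V^\dagger BV;V^\dagger PV)=(V\otimes V)^\dagger L(A,B;P)(V\otimes V).
\end{equation}
So positivity is preserved by a single Kraus operator. To pass to several Kraus operators, we will show that a suitable smallest eigenvalue, viewed as a function of a state on the Kraus indices, is minimized at a pure state. The plan of moving inside a face of the state space until the rank drops resembles the rank reduction for semidefinite programs in \cite{Bar,Pat}. Our function is not linear, however, and the main task is to find a direction in which it is concave to second order.

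\subsection{A second order expansion}

Let $A,B\in\M_d$ be Hermitian, let $L=L(A,B)$, and fix $\ket\psi\in\ker L$. Define a bilinear form on $\M_d$ by
\[
\beta(R,S)=\bra\psi(R\otimes S)\F\ket\psi .
\]
We call a pair $K,K'\in\M_d$ \emph{compatible} with $\ket\psi$ if
\[
K+K^\dagger=K'+K'^\dagger\qquad\text{and}\qquad(K\otimes\one)\ket\psi=(\one\otimes K')\ket\psi .
\]
For such a pair we always write $\Delta=i(K'-K)$. This matrix is Hermitian.

\begin{lem}\label{lem:exp}
Let $K,K'$ be compatible with $\ket\psi$, and let $A',B'\in\M_d$ be Hermitian. For $t\in\R$ set
\[
P_t=\one+t(K+K^\dagger),\qquad\ket\chi=(K\otimes\one)\ket\psi,\qquad\ket{\psi_t}=\ket\psi-t\ket\chi .
\]
Then there is a constant $c\in\R$ such that
\[
\bra{\psi_t}L(A+tA',B+tB';P_t)\ket{\psi_t}=ct-\big(\bra\chi L\ket\chi+\beta(\Delta,\Delta)\big)t^2+O(|t|^3).
\]
Moreover, $\bra{\psi_t}N\otimes P_t\ket{\psi_t}=\bra\psi N\otimes\one\ket\psi+O(t^2)$ for every $N\in\M_d$.
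\end{lem}

\begin{proof}
Let $Z=K+K^\dagger$. We have
\begin{align}
(\one-tK)^\dagger P_t&=\one+tK-t^2K^\dagger Z,\label{equ:e1}\\
(\one-tK)^\dagger P_t(\one-tK)&=\one-t^2\big(K^\dagger K+K^2+(K^\dagger)^2\big)+O(|t|^3),\label{equ:e2}
\end{align}
and the same identities hold for $K'$. We may obtain $\ket{\psi_t}$ from $\ket\psi$ by applying either $\one-tK$ to the first factor or $\one-tK'$ to the second factor. The second option and \eqref{equ:e2} give the last claim.

Note that $(K^2\otimes\one)\ket\psi=(K\otimes K')\ket\psi=(\one\otimes K'^2)\ket\psi$. We use the second option for the term $(A+tA')\otimes P_t$ and the first option for the term $P_t\otimes(B+tB')$. By \eqref{equ:e2}, these two terms together contribute
\begin{align*}
&-\bra\chi(L+\F)\ket\chi-2\re\bra\psi(L+\F)(K\otimes K')\ket\psi\\
&\qquad=-\bra\chi L\ket\chi-\beta(K',K'^\dagger)-\beta(K',K)-\beta(K^\dagger,K'^\dagger)
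\end{align*}
to the coefficient of $t^2$. Here we used $L\ket\psi=0$. The remaining term is
\[
-\bra{\psi_t}(P_t\otimes P_t)\F\ket{\psi_t}=-\beta\big((\one-tK)^\dagger P_t,\,P_t(\one-tK)\big).
\]
By \eqref{equ:e1} and compatibility, its coefficient of $t^2$ is
\[
-\beta(K,K^\dagger)+\beta(K^\dagger Z,\one)+\beta(\one,ZK)=-\beta(K,K^\dagger)+\beta(Z,K'^\dagger)+\beta(K',Z).
\]
Adding the two contributions and inserting $Z=K+K^\dagger$ gives
\[
-\bra\chi L\ket\chi-\beta(K-K',K^\dagger-K'^\dagger)=-\bra\chi L\ket\chi-\beta(\Delta,\Delta).
\]
The constant term is $\bra\psi L\ket\psi=0$.
\end{proof}

\subsection{Kernel vectors of minimal Schmidt rank}

In this subsection, $(A,B)\in\cK_3$ is such that $L=L(A,B)$ is singular. We fix a nonzero $\ket\psi\in\ker L$ whose Schmidt rank $r$ is as small as possible. Its coefficient matrix satisfies
\begin{equation}\label{equ:ker}
AX+XB^T=X^T .
\end{equation}
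Our aim is to find many compatible pairs with $\beta(\Delta,\Delta)\geq0$. For this we are free to rescale $\ket\psi$ and to change the orthonormal basis of $\C^3$, which replaces $X$ by $UXU^T$ for a unitary $U$. When $r=3$ we need the following consequence of $L\geq0$.

\begin{lem}\label{lem:normal}
Assume that $r=3$. Then $m=\Tr[A+B]-3>0$, and after a change of basis and a rescaling we have
\[
X=\begin{pmatrix}x&a&y\\ b&z&0\\ y&0&1\end{pmatrix}
\]
with $y>0$ and $a,b,x,z\in\C$. Furthermore, $D=\det X$ satisfies
\[
mD=-(a-b)^2\qquad\text{and}\qquad\re(z/D)>0 .
\]
\end{lem}

\begin{proof}
Let $M=A+B-\one_3$. For all $\ket u,\ket v\in\C^3$ we have
\begin{equation}\label{equ:M}
\bra{uu}L\ket{vv}=\braket uv\bra uM\ket v .
\end{equation}
Since $\ker L$ contains no nonzero product vector, $M$ is positive definite, and $m=\Tr M>0$.

The antisymmetric $3\times3$ matrix $X-X^T$ is singular, so we can choose the basis such that its third row and column vanish. A unitary acting on the first two basis vectors then achieves $X_{23}=X_{32}=0$. By \eqref{equ:ker} we have $\Tr[X^TX^{-1}]=\Tr[A+B]$, and thus
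\[
m\det X=\Tr[(X^T-X)\adj X]=-X_{33}(X_{12}-X_{21})^2 .
\]
Hence $X_{33}\neq0$. We rescale to $X_{33}=1$ and adjust the phase of the first basis vector to get $y\geq0$. It remains to prove that $y\neq0$ and $\re(z/D)>0$.

The nine entries of \eqref{equ:ker} read
\begin{align*}
xM_{11}+yM_{13}+bA_{12}+aB_{12}&=0,\tag{$e_{11}$}\\
a(A_{11}+B_{22})+zA_{12}+xB_{21}+yB_{23}&=b,\tag{$e_{12}$}\\
y(A_{11}+B_{33}-1)+A_{13}+xB_{31}+aB_{32}&=0,\tag{$e_{13}$}\\
b(A_{22}+B_{11})+zB_{12}+xA_{21}+yA_{23}&=a,\tag{$e_{21}$}\\
zM_{22}+aA_{21}+bB_{21}&=0,\tag{$e_{22}$}\\
yA_{21}+A_{23}+bB_{31}+zB_{32}&=0,\tag{$e_{23}$}\\
y(A_{33}+B_{11}-1)+B_{13}+xA_{31}+bA_{32}&=0,\tag{$e_{31}$}\\
yB_{21}+B_{23}+aA_{31}+zA_{32}&=0,\tag{$e_{32}$}\\
yM_{31}+M_{33}&=0.\tag{$e_{33}$}
\end{align*}
Let $\ket w=y\ket1+\ket3$, and consider the positive numbers $p=M_{33}$ and $q=\bra wM\ket w$. Equation $(e_{33})$ shows that $y>0$ and that
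\[
\bra3M\ket w=0,\qquad M_{13}=M_{31}=-p/y,\qquad y^2M_{11}=p+q .
\]
We abbreviate $\xi=x-y^2$, so that $D=\xi z-ab$, and further
\begin{gather*}
n=|a|^2+|b|^2,\qquad c_j=bA_{j2}+aB_{j2},\qquad k=aA_{23}+bB_{23},\\
h=|a|^2A_{31}+|b|^2B_{31},\qquad g=|a|^2(A_{33}-A_{11})+|b|^2(B_{33}-B_{11}).
\end{gather*}
The following identities are obtained one after the other from the combinations indicated on the right:
\begin{align*}
y^2c_1&=-\xi p-xq,&&(e_{11})\\
yc_3&=\xi p-q,&&(e_{13})+(e_{31})\\
yk&=z(y^2M_{22}+q)-Dp,&&a(e_{23})+b(e_{32})-y(e_{22})\\
yh&=(1+\overline x)q-zy\overline k,&&\overline b(e_{23})+\overline a(e_{32})\\
y^2g&=-nq+y\overline h-xyh-aby\overline k&&|a|^2(e_{31})+|b|^2(e_{13})\\
&=(1-|x|^2-n)q-\overline zyk+(D+y^2z)y\overline k .
\end{align*}
Now let $\ket\eta=b\ket{23}+a\ket{32}$. Using $\overline a(e_{12})+\overline b(e_{21})$ and the conjugate of $(e_{22})$ we get
\begin{align*}
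\bra\eta L\ket\eta&=|b|^2(A_{22}+B_{33})+|a|^2(A_{33}+B_{22})-2\re(\overline ab)\\
&=|z|^2M_{22}-x\overline{c_1}-y\overline{c_3}+g .
\end{align*}
Inserting the formulas for $c_1$, $c_3$ and $g$ and taking real parts gives
\[
y^2\bra\eta L\ket\eta=y^2|z|^2M_{22}+|\xi|^2p+(1+y^2-n)q+\re\big[(\overline D+(y^2-1)\overline z)\,yk\big].
\]
We test the positivity of $L$ on the vector
\[
\ket\zeta=y\ket\eta-y^2z\ket{22}-\xi\ket{33}+\ket{ww}.
\]
By \eqref{equ:M}, the matrix of inner products $\bra{\cdot}L\ket{\cdot}$ of the vectors $\ket{22},\ket{33},\ket{ww}$ is diagonal with entries $M_{22}$, $p$ and $(1+y^2)q$. The remaining inner products are
\[
\bra{22}L\ket\eta=k,\qquad\bra{33}L\ket\eta=c_3,\qquad\bra{ww}L\ket\eta=yc_1+c_3=-(1+x)q/y .
\]
Therefore
\begin{align*}
0\leq\bra\zeta L\ket\zeta
&=y^2\bra\eta L\ket\eta+y^4|z|^2M_{22}+|\xi|^2p+(1+y^2)q\\
&\qquad-2\re\big[y^2\overline z\,yk+\overline\xi(\xi p-q)+(1+x)q\big]\\
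&=(1+y^2)y^2|z|^2M_{22}-nq+\re\big[(\overline D-(1+y^2)\overline z)\,yk\big]\\
&=y^2m\re(\overline Dz)-|D|^2p-\big(n+(1+y^2)|z|^2\big)q .
\end{align*}
The last step uses the formula for $yk$ and $y^2m=y^2M_{22}+q+(1+y^2)p$. Since $|D|^2p>0$, we conclude that $\re(\overline Dz)>0$.
\end{proof}

\begin{lem}\label{lem:codim}
There is a real subspace $\cW$ of the Hermitian $3\times3$ matrices, of codimension at most $1$ if $r\leq2$ and at most $2$ if $r=3$, such that $\beta(\Delta,\Delta)\geq0$ for every pair $K,K'$ compatible with $\ket\psi$ for which $\Delta\in\cW$.
\end{lem}

\begin{proof}
We write $\Delta_{uv}=\bra u\Delta\ket v$.

\emph{The case $r\leq2$.} We claim that $\ket\psi=\ket{uw}+\ket{wv}$ for some $\ket u,\ket v,\ket w\in\C^3$. This is clear for $r=1$. For $r=2$ we have $\ket\psi\in\Pi\otimes\Pi'$ with the planes $\Pi=\ran X$ and $\Pi'=\ran X^T$. If $\Pi=\Pi'$, then the quadratic form $\ell\mapsto(\ell\otimes\ell)(\ket\psi)$ on the dual space of $\Pi$ vanishes at some $\ell\neq0$, and any nonzero $\ket w\in\ker\ell$ will do. If $\Pi\neq\Pi'$, choose a basis $\ket f,\ket w,\ket{f'}$ of $\C^3$ with $\Pi=\spn\{\ket f,\ket w\}$ and $\Pi'=\spn\{\ket w,\ket{f'}\}$. The vector
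\[
\F\ket\psi=(A\otimes\one+\one\otimes B)\ket\psi\in\C^3\otimes\Pi'+\Pi\otimes\C^3
\]
has no component along $\ket{f'f}$ in the product basis. So $\ket\psi$ has no component along $\ket{ff'}$, and the claim follows. Now
\[
\beta(\Delta,\Delta)=|\Delta_{uw}|^2+|\Delta_{wv}|^2+2\Delta_{ww}\re\Delta_{uv},
\]
and we can define $\cW$ by the equation $\Delta_{ww}=0$.

\emph{The case $r=3$.} We use the form of $X$ from Lemma \ref{lem:normal} and again set $\ket w=y\ket1+\ket3$. The coefficient matrix of $\ket\psi-\ket{ww}$ is $X_0\oplus0$, where
\[
X_0=\begin{pmatrix}x-y^2&a\\ b&z\end{pmatrix},\qquad\det X_0=D .
\]
Choose $\lambda>1$ with $(\lambda-\lambda^{-1})^2=m$. Then
\[
\det(\lambda X_0-\lambda^{-1}X_0^T)=mD+(a-b)^2=0,
\]
so $\lambda X_0-\lambda^{-1}X_0^T=(\lambda^2-\lambda^{-2})uv^T$ for some $u,v\in\C^2$. Combining this equation with its transpose gives $X_0=\lambda uv^T+\lambda^{-1}vu^T$, that is,
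\[
\ket\psi=\lambda\ket{uv}+\lambda^{-1}\ket{vu}+\ket{ww}.
\]
It follows that
\begin{equation}\label{equ:beta}
\begin{split}
\beta(\Delta,\Delta)={}&(\lambda^2+\lambda^{-2})|\Delta_{uv}|^2+\Delta_{ww}^2\\
&+2\Delta_{uu}\Delta_{vv}+2(\lambda+\lambda^{-1})\re(\Delta_{wu}\Delta_{wv}).
\end{split}
\end{equation}
We also have $D=-(u_1v_2-u_2v_1)^2$ and $z=(\lambda+\lambda^{-1})u_2v_2$. By Cramer's rule, $y\ket1=s\ket u+s'\ket v$ with
\[
ss'=-\frac{y^2u_2v_2}{(u_1v_2-u_2v_1)^2}=\frac{y^2}{\lambda+\lambda^{-1}}\cdot\frac zD .
\]
Lemma \ref{lem:normal} thus shows that $\re(ss')>0$. We define $\cW$ by the two real equations
\[
\Delta_{uu}=0\qquad\text{and}\qquad\re(s\Delta_{wu})=\re(s'\Delta_{wv}).
\]
For a compatible pair, the $(3,3)$ entry of $KX=XK'^T$ reads $\bra3K\ket w=\bra3K'\ket w$. Hence $\bra w\Delta\ket3=0$, and $s\Delta_{wu}+s'\Delta_{wv}=\Delta_{ww}$ is real. If in addition $\Delta\in\cW$, then $s\Delta_{wu}$ and $s'\Delta_{wv}$ are complex conjugates of each other. So $\Delta_{wu}\Delta_{wv}=|s\Delta_{wu}|^2/(ss')$ has nonnegative real part, and every term in \eqref{equ:beta} is nonnegative.
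\end{proof}

A dimension count now produces the direction we are looking for.

\begin{lem}\label{lem:dir}
Let $Z$ be a real linear map from a three-dimensional real vector space $\cN$ to the Hermitian $3\times3$ matrices. Then there are a nonzero $\nu\in\cN$ and a pair $K,K'$ compatible with $\ket\psi$ such that $K+K^\dagger=Z(\nu)$ and $\beta(\Delta,\Delta)\geq0$.
\end{lem}

\begin{proof}
All dimensions in this proof are real. The triples $(\nu,K,K')$ with $K+K^\dagger=K'+K'^\dagger=Z(\nu)$ form a space of dimension $3+9+9=21$. On this space consider the linear map
\[
(\nu,K,K')\mapsto KX-XK'^T .
\]
Its values lie in $\ran X\otimes\C^3+\C^3\otimes\ran X^T$, which has dimension $18-2(3-r)^2$. If $r=3$, they satisfy the additional equation
\[
\re\Tr[(KX-XK'^T)X^{-1}]=\re\Tr[K-K']=0 .
\]
So the kernel of the map has dimension at least $3+2(3-r)^2$ if $r\leq2$, and at least $4$ if $r=3$. Let $\cS$ consist of the triples in this kernel with $\Delta\in\cW$. By Lemma \ref{lem:codim}, we have $\beta(\Delta,\Delta)\geq0$ on $\cS$, and in all cases
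\[
\dim\cS\geq2+2(3-r)^2 .
\]

Consider a triple in $\cS$ with $\nu=0$. Then $K=iH$ and $K'=iH'$ with Hermitian $H,H'$. Applying Lemma \ref{lem:exp} with $A'=B'=0$ and comparing the coefficients of $t^2$ gives $2\bra\chi L\ket\chi=-\beta(\Delta,\Delta)\leq0$. Since $L\geq0$, the matrix $HX=XH'^T$ belongs to $\ker L$. This equation also shows that $\ran X$ is invariant under $H$. If $\mu\in\R$ is an eigenvalue of $H$ on $\ran X$, then $(H-\mu\one)X\in\ker L$ has rank less than $r$, so it vanishes. Thus $H=\mu\one$ on $\ran X$ and $H'=\mu\one$ on $\ran X^T$. The Hermitian pairs with this property for some $\mu\in\R$ form a space of dimension $1+2(3-r)^2<\dim\cS$. Hence $\cS$ contains a triple with $\nu\neq0$.
\end{proof}

\subsection{A minimum principle}

We are ready to treat qutrit inputs:

\begin{thm}\label{thm:in}
The cost $T$ is monotone in dimensions $(3,d')$ for every $d'$.
\end{thm}

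\begin{proof}
Let $\phi:\M_3\to\M_{d'}$ be a channel with Kraus operators $V_1,\dots,V_n$, and let $(A,B)\in\cK_{d'}$. For Hermitian $\omega\in\M_n$ define
\[
\Phi_\omega(Y)=\sum_{i,j}\omega_{ji}V_i^\dagger YV_j .
\]
If $\omega=\proj gg$, then $\Phi_\omega(Y)=V_g^\dagger YV_g$ with $V_g=\sum_jg_jV_j$. In particular, $\Phi_\omega$ is a positive map for every state $\omega$. Fix $\varepsilon>0$, let $\kappa$ be as in \eqref{equ:pad}, and set
\[
A_\omega=\Phi_\omega(A)+\varepsilon\kappa\one_3,\qquad B_\omega=\Phi_\omega(B)+\varepsilon\kappa\one_3,\qquad P_\omega=\Phi_\omega(\one)+\varepsilon\one_3 .
\]
Since $P_\omega\geq\varepsilon\one_3$ for every state $\omega$, the function
\[
f(\omega)=\min_{\ket\psi\neq0}\frac{\bra\psi L(A_\omega,B_\omega;P_\omega)\ket\psi}{\bra\psi\one_3\otimes P_\omega\ket\psi}
\]
is well defined and continuous on $\D(\C^n)$. It is nonnegative on pure states. To see this, apply \eqref{equ:cong} to the enlarged pair \eqref{equ:pad} with $k=3$ and to the matrix $V$ obtained by stacking $V_g$ on top of $\sqrt\varepsilon\,\one_3$.

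Let $\delta>0$, and let $\omega_0$ minimize $f_\delta(\omega)=f(\omega)-\delta\Tr[\omega^2]$ over $\D(\C^n)$. We claim that $\omega_0$ is pure. Otherwise, fix a two-dimensional subspace of its range, and let $\cN$ be the three-dimensional real space of traceless Hermitian matrices supported on this subspace. For $\nu\in\cN$ and small $|t|$, the matrix $\omega_0+t\nu$ is a state. With $R=P_{\omega_0}^{-1/2}$ we define
\[
\tilde A_\omega=R\big(A_\omega-f(\omega_0)\one_3\big)R,\qquad\tilde B_\omega=RB_\omega R,\qquad\tilde P_\omega=RP_\omega R .
\]
These matrices are affine functions of $\omega$, and \eqref{equ:cong} gives
\begin{equation}\label{equ:f}
f(\omega)-f(\omega_0)=\min_{\ket\psi\neq0}\frac{\bra\psi L(\tilde A_\omega,\tilde B_\omega;\tilde P_\omega)\ket\psi}{\bra\psi R^2\otimes\tilde P_\omega\ket\psi}.
\end{equation}
As $\tilde P_{\omega_0}=\one_3$, the operator $L=L(\tilde A_{\omega_0},\tilde B_{\omega_0})$ is positive and singular. Choose a nonzero $\ket\psi\in\ker L$ of minimal Schmidt rank, and apply Lemma \ref{lem:dir} to the map $Z(\nu)=R\Phi_\nu(\one)R$. We obtain a nonzero $\nu\in\cN$ and a compatible pair $K,K'$ with
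\[
\tilde P_{\omega_0+t\nu}=\one_3+t(K+K^\dagger)\qquad\text{and}\qquad\beta(\Delta,\Delta)\geq0 .
\]
Insert the vector $\ket{\psi_t}$ from Lemma \ref{lem:exp} into \eqref{equ:f} at $\omega=\omega_0+t\nu$. By that lemma, the numerator is at most $ct+O(|t|^3)$, and the denominator is a positive constant plus $O(t^2)$. Hence there is a constant $c'\in\R$ with
\[
f(\omega_0+t\nu)\leq f(\omega_0)+c't+O(|t|^3).
\]
For small $t\neq0$ it follows that
\[
f_\delta(\omega_0+t\nu)+f_\delta(\omega_0-t\nu)-2f_\delta(\omega_0)\leq-2\delta t^2\Tr[\nu^2]+O(|t|^3)<0,
\]
which contradicts the minimality of $\omega_0$. So $\omega_0$ is pure.

We conclude that $f(\omega)\geq f_\delta(\omega)\geq f_\delta(\omega_0)\geq-\delta$ for every state $\omega$. Since $\delta>0$ was arbitrary, $L(A_\omega,B_\omega;P_\omega)\geq0$ for every state $\omega$. For $\omega=\one_n/n$ we have $\Phi_\omega=\phi^*/n$, and letting $\varepsilon\to0$ gives $L(\phi^*(A),\phi^*(B))\geq0$. This proves \eqref{equ:crit}.
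\end{proof}

\section{The transport cost is not monotone under ququart channels}\label{sec:four}

Our counterexample consists of two block diagonal states on $\C^4=\C^2\oplus\C^2$ for which the infimum in \eqref{equ:dual} is attained at a pair that is not block diagonal. The channel measures the block and rotates the first block by a small angle $\theta$ towards the second. The off-diagonal part of the pair detects this rotation at first order in $\theta$, while the diagonal part only enters at second order.

Consider the real matrices
\begin{gather*}
U=\begin{pmatrix}51&0\\0&3\end{pmatrix},\qquad V=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad N=\begin{pmatrix}0&0\\1&1\end{pmatrix},\\
R=\begin{pmatrix}1/51&1/54\\1/54&1/3\end{pmatrix},\qquad S=\begin{pmatrix}15&-9/2\\-9/2&3\end{pmatrix}.
\end{gather*}
They satisfy $R\geq0$, $S\geq\frac32\one_2$ and
\begin{equation}\label{equ:rel}
RU+UR=V,\qquad SV+VS=U,\qquad UN=NV=3N .
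\end{equation}
For $\varepsilon\in\R$ we define
\[
A_\varepsilon=\begin{pmatrix}R&\varepsilon N\\ \varepsilon N^T&S\end{pmatrix},\qquad
B_\varepsilon=\begin{pmatrix}S&-\varepsilon N^T\\ -\varepsilon N&R\end{pmatrix},\qquad
X=\begin{pmatrix}0&U\\V&0\end{pmatrix}.
\]

\begin{lem}\label{lem:ex}
For $\varepsilon=1/200$ we have $(A_\varepsilon,B_\varepsilon)\in\cK_4$ and $X\in\ker L(A_\varepsilon,B_\varepsilon)$.
\end{lem}

\begin{proof}
Write $L_\varepsilon=L(A_\varepsilon,B_\varepsilon)$. The equation $A_\varepsilon X+XB_\varepsilon^T=X^T$ follows from \eqref{equ:rel}. It remains to show that $L_\varepsilon$ is positive on some hyperplane not containing $X$. We take the hyperplane of block matrices $Y=(Y_{ij})_{i,j=1}^2\in\M_4$ with $\Tr Y_{12}=0$. As a traceless $2\times2$ matrix, $Y_{12}$ satisfies $Y_{12}Y_{12}^\dagger+Y_{12}^\dagger Y_{12}=\|Y_{12}\|_2^2\one_2$, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Hence
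\[
\Tr[Y_{12}^\dagger(RY_{12}+Y_{12}R)]=\Tr[R]\,\|Y_{12}\|_2^2=\frac6{17}\|Y_{12}\|_2^2 .
\]
For the other blocks we use $R\geq0$ and $S\geq\frac32\one_2$. Bounding the flip by the Cauchy--Schwarz inequality, we get
\begin{align*}
\bra YL_0\ket Y&\geq\frac12\|Y_{11}\|_2^2+\frac12\|Y_{22}\|_2^2+\frac6{17}\|Y_{12}\|_2^2+3\|Y_{21}\|_2^2-2\|Y_{12}\|_2\|Y_{21}\|_2\\
&\geq\frac1{57}\|Y\|_2^2 .
\end{align*}
The last step holds because the quadratic form in $\|Y_{12}\|_2$ and $\|Y_{21}\|_2$ has determinant $1/17$ and trace $57/17$. Finally, $\|L_\varepsilon-L_0\|\leq2\varepsilon\|N\|=2\sqrt2\,\varepsilon<1/57$.
\end{proof}

Let $J=N-N^T$, which is an orthogonal matrix with $J^2=-\one_2$. We denote by $\phi_\theta:\M_4\to\M_4$ the quantum channel with the two Kraus operators
\[
\begin{pmatrix}\cos(\theta)\one_2&0\\ \sin(\theta)J&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}0&0\\0&\one_2\end{pmatrix}.
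\]

\begin{thm}\label{thm:four}
Consider the quantum states $\rho=(U^2\oplus V^2)/2620$ and $\sigma=(V^2\oplus U^2)/2620$ on $\C^4$. For $0<\theta\leq10^{-5}$ and $0<t\leq1$, the channel $\phi=(1-t)\,\mathrm{id}+t\phi_\theta$ satisfies
\[
T(\phi(\rho),\phi(\sigma))>T(\rho,\sigma).
\]
In particular, $T$ is not monotone in dimensions $(4,4)$, even under channels arbitrarily close to the identity.
\end{thm}

\begin{proof}
Let $\varepsilon=1/200$, $A=A_\varepsilon$ and $B=B_\varepsilon$. The unit vector $\ket\psi$ with coefficient matrix $X/\sqrt{2620}$ has marginals $\rho$ and $\sigma$. By Lemma \ref{lem:ex},
\[
1-2T(\rho,\sigma)\geq\bra\psi\F\ket\psi=\Tr[A\rho]+\Tr[B\sigma].
\]
Write $c=\cos\theta$ and $s=\sin\theta$. We have
\[
2620\,(\phi_\theta(\rho)-\rho)=\begin{pmatrix}-s^2U^2&cs\,U^2J^T\\ cs\,JU^2&s^2JU^2J^T\end{pmatrix},
\]
and the same formula holds for $\sigma$ with $V$ in place of $U$. Since $U^2N=9N$ and $V^2N^T=9N^T$, it follows that
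\begin{align*}
2620\,\big(\Tr[A(\phi_\theta(\rho)-\rho)]+\Tr[B(\phi_\theta(\sigma)-\sigma)]\big)&=18\varepsilon cs\Tr[(N-N^T)J]+Cs^2\\
&=-\frac9{50}\,cs+Cs^2,
\end{align*}
where
\[
C=\Tr[(J^TSJ-R)U^2]+\Tr[(J^TRJ-S)V^2]=7830+\frac{30}{17}-\frac4{27}.
\]
Since $0<\theta\leq10^{-5}$ and $C<8000$, we have $-\frac9{50}cs+Cs^2<0$. Using \eqref{equ:dual} for the output states, we conclude that
\[
1-2T(\phi(\rho),\phi(\sigma))\leq\Tr[A\phi(\rho)]+\Tr[B\phi(\sigma)]<\Tr[A\rho]+\Tr[B\sigma]\leq1-2T(\rho,\sigma).\qedhere
\]
\end{proof}

Putting the three parts together gives our main result:

\begin{thm}\label{thm:main}
Let $d,d'\geq1$.
\begin{enumerate}
\item The quantum optimal transport cost $T$, or equivalently the semi-distance $W$, is monotone under all quantum channels $\M_d\to\M_{d'}$ if and only if $\min(d,d')\leq3$.
\item We have $T(\rho,\sigma)=T_s(\rho,\sigma)$ for all $\rho,\sigma\in\D(\C^d)$ if and only if $d\leq3$. Equivalently, states satisfying \eqref{equ:MH} exist if and only if $d\geq4$.
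\end{enumerate}
\end{thm}

\begin{proof}
The first statement follows from Theorems \ref{thm:out}, \ref{thm:in} and \ref{thm:four} together with Lemma \ref{lem:dim}. In the second statement, the case $d\leq3$ follows from Theorem \ref{thm:out} and Lemma \ref{lem:dim}. The case $d\geq4$ is \cite[Theorem 3.2]{MH}. It can also be recovered from Theorem \ref{thm:four} and Lemma \ref{lem:dim}, since the states and the channel given there satisfy
\[
T_s(\phi(\rho),\phi(\sigma))\leq T_s(\rho,\sigma)\leq T(\rho,\sigma)<T(\phi(\rho),\phi(\sigma)).\qedhere
\]
\end{proof}

\section{Conclusion}

A quantum channel can increase the quantum optimal transport cost only if both its input and its output have dimension at least four, and dimension four on both sides is enough. By restricting a channel to the relevant supports, we also see that $T(\phi(\rho),\phi(\sigma))\leq T(\rho,\sigma)$ holds in arbitrary dimensions whenever $\rho+\sigma$ or $\phi(\rho)+\phi(\sigma)$ has rank at most three. The example in Section \ref{sec:four} was chosen to be easy to verify, and the violation we certify for it is very small. We do not know the largest factor by which a quantum channel can increase $T$, either in dimensions $(4,4)$ or in general.

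\end{document}
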